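# Non-monotone gradient methods with uncapped trial steps can be exponentially slow on smooth convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study gradient methods with a non-monotone Armijo search on smooth convex functions. We count the iterations needed to come within $\epsilon$ of the minimum value when the Lipschitz constant of the gradient and the initial distance to a minimizer are bounded. Our lower bounds assume an Armijo constant of at most $1/2$. For uncapped Barzilai–Borwein trial steps and the rule of Grippo, Lampariello and Lucidi with memory at least three, the count can be exponential in the dimension at a fixed accuracy, and infinite in $\ell^2$. With a cap $\lambda_{max}$ it can be $\Omega(\lambda_{max})$ in dimension $\mathcal O(\log\lambda_{max})$. For the same uncapped steps, the dimension-free worst case is $\exp(\Theta(\log^2\epsilon^{-1}))$ for the Zhang–Hager rule and $\exp(\Theta(\epsilon^{-1}))$ over tolerance sequences of bounded sum, whereas it is polynomial for the monotone rule. We also disprove the $\mathcal O(\epsilon^{-1})$ convex bound stated by Grapiglia and Sachs (Comput Optim Appl 68:555–577, 2017) for expanding trial steps. Finally, one extra acceptance test restores $\mathcal O(\epsilon^{-1})$ for all these methods without capping the steps.

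**Keywords** Convex optimization · Non-monotone line search · Spectral gradient method · Worst-case complexity · Lower bounds

## 1 Introduction

Non-monotone line searches were introduced so that promising long steps would not be cut short. Along the negative gradient $-g_k=-\nabla f(x_k)$, they accept a step size $t$ when

$$f(x_k-tg_k)\le R_k-\rho t\|g_k\|^2, \tag{1}$$

where the reference value $R_k$ may exceed $f(x_k)$. Grippo, Lampariello and Lucidi [10] take a maximum of recent function values, Zhang and Hager [20] take a weighted average, and Sachs and Sachs [17] add a summable tolerance to $f(x_k)$. The best known application is the spectral gradient method of Raydan [16] and of Birgin, Martínez and Raydan [3,4]. It combines the max rule with the trial step of Barzilai and Borwein [2], and its upper safeguard on that step is deliberately huge: $\lambda_{max}=10^{30}$ in [3].

The available complexity theory suggests that this freedom costs only a constant factor. For small gradients, the monotone order $\mathcal O(\epsilon^{-2})$ was recovered by Cartis, Sampaio and Toint [7] and by Grapiglia and Sachs [8,9]. For convex $f$, Hager, Phan and Zhang [11] and Azmi and Bernreuther [1] obtain the rate $\mathcal O(1/k)$ for the max rule, with trial steps confined to a compact interval. Grapiglia and Sachs [8, Theorem 2] state an $\mathcal O(\epsilon^{-1})$ bound in terms of $\|x_0-x^*\|$ for summable tolerances, with no bound on the steps.

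The negative results that we know of concern other settings. Burdakov, Dai and Huang [6] show that the Barzilai–Borwein method can cycle when it has no line search. Li and Sun [12] and Yang and Yuan [18] determine its worst linear rate on quadratics. Recent lower bounds for long steps [13,19] are polynomial and treat predetermined schedules.

We show that on convex functions the choice of $R_k$ changes the complexity class. The table gives the worst-case number of iterations needed to reach $f(x_k)-f(x^*)\le\epsilon$ with uncapped Barzilai–Borwein trial steps. Here $\rho\le1/2$ is fixed, and the Lipschitz constant and $\|x_0-x^*\|$ are bounded by suitable constants.

| Reference value | Worst-case number of iterations |
|---|---|
| monotone | at most polynomial in $\epsilon^{-1}$, and $\mathcal O(\epsilon^{-1})$ if $\rho=1/2$ |
| Zhang–Hager, fixed $\eta\in(0,1)$ | $\exp(\Theta(\log^2\epsilon^{-1}))$ |
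| worst tolerance sequence of bounded sum | $\exp(\Theta(\epsilon^{-1}))$ |
| max rule, memory $M\ge3$, $\epsilon\le 1/512$ | at least $\epsilon^{-\Omega(n)}$ in $\mathbb R^n$, and infinite in $\ell^2$ |

A huge cap offers little protection. For $\lambda_{max}=10^{30}$ and backtracking by halving, we construct a convex function of 129 variables on which the spectral gradient method needs more than $10^{26}$ iterations, in exact arithmetic, to reach accuracy $1/512$. A simpler construction refutes [8, Theorem 2]. The non-convex and gradient-dominated results of [8] are not affected.

In all the examples, the slack in (1) pays for steps that leave $f$ essentially unchanged and multiply the distance to the minimizer. Under the max rule the slack can be renewed at a summable total cost, so this can go on forever.

Section 2 fixes the algorithms and notation. Upper bounds are proved in Sect. 3, lower bounds for spectral steps in Sect. 4, and lower bounds for the steps of [8] in Sect. 5. Section 6 gives a safeguard that restores $\mathcal O(\epsilon^{-1})$, and Sect. 7 lists open questions.

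## 2 Preliminaries

Let $X$ be a real Hilbert space. Throughout we assume:

**A1** $f:X\to\mathbb R$ is convex and Fréchet differentiable, and $\nabla f$ is $L$-Lipschitz.

**A2** $f$ has a minimizer $x^*$.

We write $f_k=f(x_k)$, $\Delta_k=f_k-f(x^*)$, $d_k=\|x_k-x^*\|$ and $N_\epsilon=\inf\{k:\Delta_k\le\epsilon\}$.

**Algorithm 1.**

**Step 0** Choose $x_0\in X$, $\alpha_0>0$ and $\beta,\rho\in(0,1)$. Put $k:=0$.

**Step 1** Stop if $g_k=0$. Otherwise determine a reference value $R_k\ge f_k$.

**Step 2** Let $t_k$ be the first of $\alpha_k,\beta\alpha_k,\beta^2\alpha_k,\dots$ that satisfies (1).

**Step 3** Put $x_{k+1}=x_k-t_kg_k$, determine $\alpha_{k+1}$, increase $k$ by one and return to Step 1.

We consider two choices of trial step.

**(S)** *Spectral steps.* $\alpha_{k+1}$ is the projection onto $[\lambda_{min},\lambda_{max}]$ of

$$\frac{\|x_{k+1}-x_k\|^2}{\langle x_{k+1}-x_k,\,g_{k+1}-g_k\rangle}=\frac{t_k\|g_k\|^2}{\langle g_k,\,g_k-g_{k+1}\rangle}, \tag{2}$$

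where $0<\lambda_{min}\le\lambda_{max}\le\infty$. If the denominator vanishes, any finite value in that interval is used.

**(E)** *Expanding steps* [8]. $\alpha_{k+1}=t_k/\beta$.

We consider four choices of reference value.

**(R1)** *Monotone.* $R_k=f_k$.

**(R2)** *Averaged.* $R_0=f_0$ and $R_{k+1}=(1-\delta_{k+1})R_k+\delta_{k+1}f_{k+1}$, where $0<\delta_{min}\le\delta_{k+1}\le1$.

**(R3)** *Summable tolerances.* $R_k=f_k+\nu_k$, where $\nu_k\ge0$ and $\sum_k\nu_k\le V<\infty$.

**(R4)** *Max rule.* $R_k=\max\{f_{k-i}:0\le i\le\min(k,M)\}$.

The Zhang–Hager rule with parameter $\eta\in(0,1)$ is (R2) with $\delta_k=1/Q_k$, where $Q_k=1+\eta+\dots+\eta^k$. Equivalently,

$$R_k=Q_k^{-1}\sum_{i=0}^k\eta^{k-i}f_i. \tag{3}$$

Under (R2) and (R4) the sequence $\{R_k\}$ is non-increasing, because $f_{k+1}\le R_k$. For a prescribed sequence in (R3) we put $k_\nu(s)=\min\{k:\nu_k<s\}$.

**Lemma 1** *With (S) or (E), every step satisfies $t_k\ge t_{min}:=\min\{\alpha_0,\lambda_{min},2\beta(1-\rho)/L\}$, where $\lambda_{min}$ is omitted for (E).*

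*Proof* By A1, $f(x_k-tg_k)\le f_k-t(1-Lt/2)\|g_k\|^2$. Hence (1) holds for $t\le2(1-\rho)/L$, and $t_k\ge\min\{\alpha_k,2\beta(1-\rho)/L\}$. The claim follows by induction. □

Our examples are sums of functions of one linear form each.

**Lemma 2** *Let $\psi_i:\mathbb R\to[0,\infty)$ be finitely or countably many convex functions with $\psi_i(0)=0$ and $L_i$-Lipschitz derivatives. Let $a_i\in X$ satisfy $\sum_iL_i\langle a_i,x\rangle^2\le L\|x\|^2$ for all $x$. Then $f=\sum_i\psi_i(\langle a_i,\cdot\rangle)$ satisfies A1 and A2 with $x^*=0$ and $f(x^*)=0$, and it may be differentiated term by term.*

*Proof* We have $\psi_i'(0)=0$, so $|\psi_i'(y)|\le L_i|y|$ and $\psi_i(y)\le L_iy^2/2$. Thus $f$ is finite and convex. By the Cauchy–Schwarz inequality, $\langle G(x),h\rangle=\sum_i\psi_i'(\langle a_i,x\rangle)\langle a_i,h\rangle$ defines an $L$-Lipschitz map $G$. Finally, $0\le f(x+h)-f(x)-\langle G(x),h\rangle\le L\|h\|^2/2$, so $G=\nabla f$. □

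We call a term *inactive* at $x$ if it vanishes there. Its gradient then vanishes too. We write $y_+=\max\{y,0\}$ and use the ramp

$$\Psi(y)=\int_0^y\min\{2z_+,1\}\,dz .$$

Its derivative is 2-Lipschitz, $\Psi(y)=0$ for $y\le0$, and $\Psi(y)=y-\frac14$ for $y\ge\frac12$.

## 3 Worst-case complexity analysis: upper bounds

Fix $\epsilon\in(0,\Delta_0)$ and put

$$z_k=\frac{t_k\|g_k\|^2}{\Delta_k},\qquad \Gamma=\frac{d_0^2}{t_{min}\epsilon},\qquad \ell=\log\frac{\Delta_0}{\epsilon}.$$

Iteration $k$ is called *long* if $z_k>1$. Convexity gives the classical inequality

$$d_{k+1}^2\le d_k^2-2t_k\Delta_k+t_k^2\|g_k\|^2=d_k^2+t_k\Delta_k(z_k-2). \tag{4}$$

**Lemma 3** *Let $K<N_\epsilon$, and let $\mathcal L$ be the set of long iterations $k<K$. Then*

$$K\le|\mathcal L|+\Gamma\,\Pi,\qquad\text{where }\ \Pi=\prod_{k\in\mathcal L}\max\{1,z_k-1\}^2 .$$

*Proof* Since $\Delta_k\le\|g_k\|d_k$, we have $t_k\Delta_k=z_k\Delta_k^2/\|g_k\|^2\le z_kd_k^2$. By (4), a long iteration therefore gives $d_{k+1}^2\le\max\{1,z_k-1\}^2d_k^2$. Any other iteration gives $d_{k+1}^2\le d_k^2-t_{min}\epsilon$.

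Let $\Pi_k$ be the part of the product with indices below $k$. Then $d_k^2/\Pi_k$ is non-increasing, and it drops by at least $t_{min}\epsilon/\Pi$ at each iteration that is not long. □

**Theorem 1** *Suppose that A1 and A2 hold and that Algorithm 1 uses (S) or (E).*

*(a) Under (R1), $N_\epsilon\le1+\ell/\rho+\Gamma(\Delta_0/\epsilon)^{1/\rho}$. If $\rho\ge1/2$, then $N_\epsilon\le1+\ell/\rho+\Gamma$.*

*(b) Under (R2), $N_\epsilon\le1+\mu+\Gamma\,(\Delta_0/(\rho\epsilon))^{2\mu}$, where $\mu=4\ell/(\rho\delta_{min})$.*

*(c) Under (R3), $N_\epsilon\le1+U/\epsilon+\Gamma e^{U/\epsilon}$, where $U=(\Delta_0+V)/\rho$.*

*(d) Under (R3), if $t_k\le\lambda_{max}<\infty$ for all $k$, then $N_\epsilon\le(d_0^2+\lambda_{max}U)/(2t_{min}\epsilon)$.*

*Proof* For (a)–(c) we apply Lemma 3 to an arbitrary $K<N_\epsilon$. Note that $|\mathcal L|\le\sum_{k<K}z_k$. Also $\log\Pi\le\sum_{k<K}z_k$, because $z^2\le e^z$ for $z\ge0$.

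(a) Here $\Delta_{k+1}\le(1-\rho z_k)\Delta_k$, so $\sum_{k<K}z_k\le\ell/\rho$. If $\rho\ge1/2$, then $z_k\le2$ and $\Pi=1$.

(b) Put $E_k=R_k-f(x^*)\ge\Delta_k$, so that $E_{k+1}=E_k-\delta_{k+1}(E_k-\Delta_{k+1})$. Call an index $i<K$ contracting if $E_i-\Delta_{i+1}\ge\rho E_i/2$. Since $E_0=\Delta_0$ and $E_K>\epsilon$, there are at most $\mu/2$ such indices.

Let $k\in\mathcal L$. If $\Delta_k\ge E_k/2$, then (1) shows that $k$ is contracting. Otherwise $k\ge1$ and $\Delta_k<E_{k-1}/2$, so $k-1$ is contracting. Hence $|\mathcal L|\le\mu$. Moreover, (1) gives $z_k\le\Delta_0/(\rho\epsilon)$, which bounds $\Pi$.

(c) Summing (1) gives $\sum_kt_k\|g_k\|^2\le U$, so $\sum_{k<K}z_k\le U/\epsilon$.

(d) Summing (4) gives $2\sum_kt_k\Delta_k\le d_0^2+\lambda_{max}U$. □

**Remark 1** Part (d) is the usual quasi-Fejér argument [5]. It is what the proof of [8, Theorem 2] yields when the steps are bounded. That proof divides (4) by the step size and then replaces the step size by its lower bound in the coefficient of $d_k^2-d_{k+1}^2$. The replacement is invalid when this difference is negative. Section 5 shows that the gap cannot be closed.

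## 4 Worst-case complexity analysis: lower bounds for spectral steps

In this section Algorithm 1 uses (S), and we assume:

**A3** $\beta\in(0,1)$, $\rho\in(0,1/2]$, $\alpha_0=1$ and $\lambda_{min}\le1$.

The value $\alpha_0=1$ only fixes the scale of $f$. By an *instance* we mean a pair $(f,x_0)$ that satisfies A1 and A2 with

$$L=4,\qquad x^*=0,\qquad f(x^*)=0,\qquad\|x_0\|\le31/\beta^2,\qquad1\le f(x_0)\le2 .$$

One construction serves all three non-monotone rules. Fix $\omega\in(0,1]$, $q\ge2$ and $J\in\{2,3,\dots\}\cup\{\infty\}$. Put $\epsilon=\omega/(64q^2)$ and

$$S_j=\frac{30q^j}{\beta^2},\quad D_j=\frac{S_j}{2q^2},\quad b_j=\frac{\omega}{2S_j},\quad T_j=\frac{S_j}{b_j}=\frac{1800q^{2j}}{\beta^4\omega},\quad c_j=\frac{\beta\sqrt\omega}{15q^{j/2}}. \tag{5}$$

For $j\ge1$ we have $b_jD_j=16\epsilon$ and $D_j/b_j=T_{j-1}/2\ge900$. For $j\ge2$ we have $c_j\le\beta\sqrt\omega/30$ and

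$$4b_{j-1}\le c_j,\qquad\frac{3b_j^2}{\beta}\le2c_j^3,\qquad\frac{4b_j}{\beta c_j}\le\frac{D_j}8. \tag{6}$$

Indeed, the ratios of the left sides to the right sides are $\beta\sqrt\omega\,q^{1-j/2}$, $\frac{45}{32}\sqrt\omega\,q^{-j/2}$ and $\frac8{15}\beta^2\sqrt\omega\,q^{2-3j/2}$.

**Lemma 4** *Suppose that A3 holds and that $\lambda_{max}\ge T_{J-1}$, which means $\lambda_{max}=\infty$ if $J=\infty$. Suppose that the reference values are given by one of the following:*

*(i) the max rule with $M\ge3$, where $\omega=1/2$;*

*(ii) the Zhang–Hager rule, where $J<\infty$ and $\omega\le(1-\eta)\eta^{4J}$;*

*(iii) prescribed tolerances, where $J<\infty$ and $\omega\le\nu_k\le1$ for $k<4J$.*

*If $J<\infty$, there is an instance on $\mathbb R^{3J+3}$ with*

$$N_\epsilon\ge\beta^2T_{J-1}/120\ge q^{2J-2}.$$

*If $J=\infty$, there is an instance on $\ell^2$ with $N_\epsilon=\infty$ and $\|x_k\|\to\infty$.*

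*Proof* **The function.** Take an orthonormal family consisting of $e_0,\dots,e_{J+1}$, $w_1,\dots,w_{J+1}$ and $v_1,\dots,v_J$. Since $q\ge2$, there are $a,a'>0$ with $a^2+a'^2=1$ and $aa'=1/q$. Define

$$u_j=\frac{ae_j-a'e_{j+1}-w_{j+1}}{\sqrt2},\qquad p_j=v_j+\frac{w_j}2,\qquad x_0=-S_0u_0-\sqrt2\,v_1 .$$

Then $\|u_j\|=1$, $\|p_j\|^2=5/4$ and

$$\langle u_j,u_{j+1}\rangle=-\frac1{2q},\qquad\langle u_j,p_{j+1}\rangle=-\frac1{2\sqrt2},\qquad\langle p_j,v_j\rangle=1. \tag{7}$$

All other inner products between distinct vectors among the $u_i,p_i,v_i$ are zero.

Let $\kappa_j=1/T_j$ for $j<J$, and let $\kappa_J=0$. Define $\chi_j(y)=0$ for $y\le D_j/2$, and

$$\chi_j'(y)=\min\{y-D_j/2,\ b_j-\kappa_j(D_j-y)\}\qquad\text{for }y\ge D_j/2 .$$

This derivative is non-negative, non-decreasing and 1-Lipschitz. On $[5D_j/8,D_j]$ the minimum is attained by the second entry, and $\kappa_jD_j\le b_j/8$. Hence, for $0\le s\le D_j/4$,

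$$\chi_j'(D_j-s)=b_j-\kappa_js\in[\tfrac78b_j,\,b_j],\qquad\epsilon<\chi_j(D_j-s)\le8\epsilon\le\frac{\omega}{32}. \tag{8}$$

The objective is the sum of the following terms:

- *slopes* $F_j(x)=\chi_j(\langle u_j,x\rangle)$, for $1\le j\le J$;
- *kicks* $P_j(x)=\frac12(\langle p_j,x\rangle-o_j)_+^2$ with $o_j=S_{j-1}/(2\sqrt2)-c_j>0$, for $2\le j\le J$;
- *walls* $W_1(x)=\frac12(-\langle v_1,x\rangle)_+^2$ and $W_j(x)=\frac43h_j\Psi(-\langle v_j,x\rangle/r_j)$, for $2\le j\le J$;
- if $J<\infty$, a last term $Z(x)=(\langle w_{J+1},x\rangle-\zeta)_+^2/\theta$.

The numbers $h_j,r_j,\zeta,\theta$ are chosen during the run, with $0<4h_j\le r_j^2$, $\zeta\ge0$ and $\theta\ge3$. Each term chosen in this way is non-negative and inactive at all earlier iterates. It therefore changes no earlier gradient, acceptance or rejection.

Every term is a function of one linear form with a 1-Lipschitz derivative. By (7), $\sum_j\langle u_j,x\rangle^2\le\frac32\|x\|^2$. The kicks contribute at most $\frac54\|x\|^2$ to the sum in Lemma 2, and the walls and $Z$ together contribute at most $\|x\|^2$. So Lemma 2 applies with $L=4$. At $x_0$ only $F_1$ and $W_1$ are active, with $\langle u_1,x_0\rangle=D_1$ and $W_1(x_0)=1$. Thus $(f,x_0)$ is an instance.

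**The stages.** Stage $j$ consists of iterations $k,\dots,k+3$, where $k=4j-5$. Stage 1 lacks the first of these and starts at $x_{k+1}=x_0$. We write $b=b_j$ and $c=c_j$, and we let $s$ be the distance travelled along $-u_j$ since the start of the stage. For $j\ge2$, the induction hypothesis is

$$\langle u_j,x_k\rangle=D_j,\quad\langle v_j,x_k\rangle=0,\quad\langle p_j,x_k\rangle=o_j+c,\quad t_{k-1}=T_{j-1},\quad g_{k-1}=\gamma u_{j-1}, \tag{9}$$

with $b_{j-1}/2\le\gamma\le b_{j-1}$.

We use two facts that are checked in Parts 6 and 7, at each point from the preceding steps only. First, no terms are active other than those named. Second,

$$\omega\le R_k\le2\quad(j\ge2),\qquad\omega\le R_{k+3}\quad(j<J). \tag{10}$$

The bounds obtained below, each before its step is taken, give

$$t_k+t_{k+1}+t_{k+2}\le\frac3{\beta c}+\frac{23}{\beta^2}\le\frac4{\beta c}$$

for $j\ge2$, and $t_0+t_1\le3$ for $j=1$. The coefficient of $u_j$ in the gradient is at most $b$. By (6) and $D_1\ge900b_1$, we therefore have $s\le D_j/8$ during these steps, so (8) applies.

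**Part 1: a cheap step up the wall ($j\ge2$).** Put $R=R_k$. At $x_k$ the active terms are $F_j$ and $P_j$, so

$$g_k=bu_j+cp_j,\qquad f_k\le\omega/32+c^2/2<\omega/16. \tag{11}$$

By (7) and (9), the quotient (2) equals

$$\frac{T_{j-1}\gamma}{\gamma+b/(2q)+c/(2\sqrt2)} .$$

Its denominator is at most $c$ by (6). The quotient thus lies in $[S_{j-1}/(2c),\,T_{j-1}]$, and it equals $\alpha_k$. Since $\alpha_kc\ge15>2\sqrt R$, there is a trial step $t=\beta^l\alpha_k$ for which

$$2\sqrt R\le r:=tc<2\sqrt R/\beta<3/\beta .$$

This step satisfies

$$t\|g_k\|^2=\frac rc\Big(b^2+\frac54c^2\Big)\le\frac32rc\le\frac{R}{5q^{j/2}}\le\frac R{10}. \tag{12}$$

We now define the wall by $r_j=r$ and

$$h_j=h:=R-\rho t\|g_k\|^2-F_j(x_k-tg_k)\in[R/2,R].$$

At $x_k-tg_k$ we have $\langle v_j,x\rangle=-r$ and $\langle p_j,x\rangle-o_j=c-\frac54r<0$. Hence $W_j=h$, the kick is inactive, and (1) holds with equality.

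The function $\tau\mapsto f(x_k-\tau g_k)-R+\rho\tau\|g_k\|^2$ is convex, negative at $0$ and zero at $t$. It is therefore positive beyond $t$, so all longer trial steps are rejected and $t_k=t$. By (12),

$$f_{k+1}\ge(1-2^{-j/2}/10)\,R_k. \tag{13}$$

**Part 2: the step back down.** At $x_{k+1}$ the active terms are $F_j$ and $W_j$. Hence $g_{k+1}=b'u_j-mv_j$, with $0<b'\le b$ and $m>0$.

Let $j\ge2$. Then $m=4h/(3r)$, which gives

$$m\ge\beta\sqrt R/3\ge5c,\qquad3\le r/m\le6/\beta^2 .$$

The quotient (2) is

$$\lambda=\frac rc\cdot\frac{b^2+\frac54c^2}{b(b-b')+\frac54c^2+cm},\qquad\text{so}\qquad\frac{\frac54r}{m+\frac54c}\le\lambda\le\frac{\frac54r+rb^2/c^2}{m+\frac54c}.$$

Because $m+\frac54c\le\frac54m$, the lower bound gives $\lambda m\ge r$. By (6), $rb^2/c^2\le2c$. The upper bound then gives $\lambda m\le\frac54r-\frac54rc/m+2c$. Using $r/m\ge3$, we obtain

$$r\le\lambda m\le\tfrac54r-c. \tag{14}$$

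In particular $3\le\lambda\le15/(2\beta^2)$, so $\alpha_{k+1}=\lambda$. Also $\lambda m^2\le\frac54rm\le2h$. At the trial point, (14) gives

$$\langle v_j,x\rangle=-r+\lambda m\ge0,\qquad\langle p_j,x\rangle-o_j=c-\tfrac54r+\lambda m\le0 .$$

So both the wall and the kick are inactive there.

For $j=1$ we have $m=\sqrt2$, and we put $h=W_1(x_0)=1$ and $\lambda=\alpha_0=1$. Again $\lambda m^2\le2h$, and the wall is inactive at the trial point.

In both cases, (8) shows that $f$ decreases by at least $h+\lambda b'^2/2\ge\lambda\|g_{k+1}\|^2/2$. Since $\rho\le1/2$, the step $t_{k+1}=\lambda$ is accepted.

**Part 3: a step that measures the curvature.** At $x_{k+2}$ only $F_j$ is active, and $g_{k+2}=b''u_j$ with $0<b''\le b'\le m$. By (2),

$$\alpha_{k+2}=t_{k+1}\,\frac{b'^2+m^2}{b'(b'-b'')+m^2}\in[t_{k+1},2t_{k+1}]\subset[1,15/\beta^2]. \tag{15}$$

Suppose that $j<J$. By (8), this step decreases $f$ by at least $\alpha_{k+2}b''^2/2$, so it is accepted. Both $x_{k+2}$ and $x_{k+3}$ lie where $\chi_j''=1/T_j$. Hence $\alpha_{k+3}=T_j$.

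**Part 4: the long step ($j<J$).** By (8), $g_{k+3}=T_j^{-1}(S_j-s)u_j$. The trial step thus brings the distance travelled along $-u_j$ to exactly $S_j$. By (7), the trial point satisfies

$$\langle u_{j+1},x\rangle=\frac{S_j}{2q}=D_{j+1},\qquad\langle v_{j+1},x\rangle=0,\qquad\langle p_{j+1},x\rangle=\frac{S_j}{2\sqrt2}=o_{j+1}+c_{j+1},$$

and also $\langle u_j,x\rangle=D_j-S_j<0$. Only $F_{j+1}$ and $P_{j+1}$ are active there, so $f<\omega/16$ as in (11). Moreover,

$$\rho T_j\|g_{k+3}\|^2\le T_jb^2/2=\omega/4 .$$

By (10) the step is accepted, and (9) holds for stage $j+1$.

**Part 5: the last stage ($j=J<\infty$).** Choose $\theta=\alpha_{k+2}\in[3,15/\beta^2]$ and $\zeta=\langle w_{J+1},x_{k+2}\rangle\ge0$. Since $\kappa_J=0$, we have $g_{k+2}=bu_J$.

The step $\theta$ lowers $F_J$ by $\theta b^2$ and raises $Z$ from $0$ to $\theta b^2/2$, so it is accepted. The new gradient is $b\bar u$, where $\bar u=u_J+\sqrt2\,w_{J+1}$ is a unit vector orthogonal to $u_J$. By (2), the next trial step is again $\theta$. It leaves $F_J$ unchanged and returns $\langle w_{J+1},x\rangle$ to $\zeta$. It therefore lowers $f$ by $\theta b^2/2$ and is accepted too.

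The gradient is now $bu_J$ and the trial step is $\theta$, so the pattern repeats. Each pair of steps adds $\theta b$ to $s$. Hence (8), and with it $f>\epsilon$, holds for at least

$$\lfloor D_J/(8\theta b)\rfloor\ge\lfloor\beta^2T_{J-1}/240\rfloor$$

pairs. As $k+2\ge5$, this gives $N_\epsilon\ge\beta^2T_{J-1}/120$.

**Part 6: the other terms are inactive.** Before the long step of stage $j<J$ we have $s\le D_j/8$. Hence

$$\langle u_{j+1},x\rangle=\frac s{2q}<\frac{D_{j+1}}2,\qquad\langle p_{j+1},x\rangle=\frac s{2\sqrt2}<o_{j+1}.$$

The linear forms of the remaining later terms are zero, both before this step and at its end point. The coordinate along $w_{J+1}$ is non-decreasing until $\zeta$ is chosen, so $Z$ is inactive until then.

After Part 2 of stage $i$, the coordinates along $v_i$ and $w_i$ never change. So the wall and the kick of that stage remain inactive.

After stage $i$, the value $\langle u_i,x\rangle=D_i-S_i$ changes only during stage $i+1$. Motion along $-u_{i+1}$, and along $-\bar u$ in the last stage, has total length at most $S_{i+1}$ and adds at most $S_i/2$. The kick adds $r_{i+1}/(2\sqrt2)\le S_i/10$. Since $D_i\le S_i/8$, the value stays negative and $F_i$ remains inactive.

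**Part 7: the reference values.** In cases (i) and (ii), $R_k\le f_0\le2$ for all $k$.

In case (i), $M\ge3$ implies that $R_{4j-2}$ and $R_{4j-1}$ are at least $f_{4j-4}$. By (13) and induction,

$$f_{4j-4}\ge f_0\prod_{i=2}^j\big(1-2^{-i/2}/10\big)\ge1-\frac1{10}\sum_{i\ge2}2^{-i/2}>\frac12=\omega .$$

In case (ii), (3) and $f\ge0$ give $R_k\ge(1-\eta)\eta^k\ge\omega$ for $k\le4J$. In case (iii), $f<1/16$ at the iterates that occur in (10), so the reference values there lie in $[\omega,2]$. This proves (10).

Finally, if $J=\infty$, every iterate has an active slope to which (8) applies. Hence $f_k>\epsilon$ for all $k$. Moreover, $\langle w_j,x_k\rangle\ge S_{j-1}/\sqrt2-3/(2\beta)$ for $j\ge2$ and $k\ge4j-5$, so $\|x_k\|\to\infty$. □

The main result follows by choosing the parameters.

**Theorem 2** *Suppose that A3 holds and that Algorithm 1 uses (S) and the max rule with $M\ge3$.*

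*(a) If $\lambda_{max}=\infty$, there is an instance on $\ell^2$ with $\|x_k\|\to\infty$ and $f(x_k)-f(x^*)>1/512$ for all $k$.*

*(b) If $\lambda_{max}=\infty$, $n\ge9$ and $0<\epsilon\le1/512$, there is an instance on $\mathbb R^n$ with*

$$N_\epsilon\ge\Big(\frac1{128\epsilon}\Big)^{\lfloor n/3\rfloor-2}\ge4^{\lfloor n/3\rfloor-2}.$$

*(c) If $14400/\beta^4\le\lambda_{max}<\infty$, there is an instance in dimension at most $\frac32\log_2\lambda_{max}$ with*

$$N_{1/512}\ge\beta^2\lambda_{max}/480 .$$

*Proof* We apply case (i) of Lemma 4. For (a), take $q=2$ and $J=\infty$. For (b), take $q^2=1/(128\epsilon)$ and $J=\lfloor n/3\rfloor-1$, and let $f$ ignore any remaining coordinates.

For (c), take $q=2$ and the largest $J$ with $T_{J-1}=3600\cdot4^{J-1}/\beta^4\le\lambda_{max}$. Then $J\ge2$, $4^{J+1}\le\lambda_{max}$ and $T_{J-1}>\lambda_{max}/4$. □

**Remark 2** For $\beta=1/2$ and $\lambda_{max}=10^{30}$, the proof of (c) has $J=42$. The dimension is 129 and $N_{1/512}>5\cdot10^{26}$. On the same instance, gradient descent with the fixed step $1/L$ needs fewer than $2\cdot10^7$ iterations, by the standard bound $\Delta_k\le Ld_0^2/(2k)$.

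**Remark 3** Implementations often backtrack by quadratic interpolation and halve the step when the interpolated value is below $t/10$; see [4]. In our example, rejections occur only in Part 1. There, (11), (12) and convexity give $f(x_k-tg_k)-f_k\ge8t\|g_k\|^2$ for every rejected $t$. The interpolated step is then at most $t/18$. Such a search always halves, so Theorem 2 applies to it with $\beta=1/2$.

**Remark 4** Small gradients occur early in these runs, in agreement with the $\mathcal O(\epsilon^{-2})$ theory. A stopping test based on $\|g_k\|$ may therefore end the run, but at a point whose optimality gap still exceeds $\epsilon$.

The next result shows that Theorem 1(b) and (c) have the right order in the exponent.

**Theorem 3** *Suppose that A3 holds and that Algorithm 1 uses (S) with $\lambda_{max}=\infty$.*

*(a) For the Zhang–Hager rule with fixed $\eta\in(0,1)$, there are instances, depending on $\epsilon$, with*

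$$\log N_\epsilon\ge(1-o(1))\,\frac{\log^2(1/\epsilon)}{16\log(1/\eta)}\qquad(\epsilon\to0).$$

*The supremum of $N_\epsilon$ over all instances is $\exp(\Theta(\log^2\epsilon^{-1}))$.*

*(b) For prescribed summable tolerances $\nu_k\le1$ with $k_\nu(256\epsilon)\ge8$, there is an instance with*

$$N_\epsilon\ge2^{k_\nu(256\epsilon)/2}/16 .$$

*For fixed $V>0$, the supremum of $N_\epsilon$ over all instances and all sequences with $\sum_k\nu_k\le V$ is $\exp(\Theta(\epsilon^{-1}))$.*

*Proof* (a) For small $\epsilon$, apply case (ii) of Lemma 4 with

$$\omega=\sqrt\epsilon,\qquad q^2=\frac1{64\sqrt\epsilon},\qquad J=\left\lfloor\frac{\log((1-\eta)/\sqrt\epsilon)}{4\log(1/\eta)}\right\rfloor .$$

Then $\log N_\epsilon\ge(J-1)\log q^2$, which is the stated bound. The upper bound is Theorem 1(b) with $\delta_{min}=1-\eta$.

(b) Apply case (iii) with $q=2$, $\omega=256\epsilon$ and $J=\lfloor k_\nu(\omega)/4\rfloor$. For the last claim, let the first $\lfloor V/\omega\rfloor$ tolerances equal $\omega$ and let the others vanish. The upper bound is Theorem 1(c). □

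## 5 Worst-case complexity analysis: lower bounds for expanding steps

With (E), Algorithm 1 is the general algorithm of [8] applied to the direction $-\nabla f(x_k)$. Its trial steps grow by themselves, so a shorter construction suffices.

**Theorem 4** *Let Algorithm 1 use (E) with $\alpha_0=1$, $\beta\in(0,1)$ and $\rho\le1/2$. Fix one of the rules below. For every sufficiently small $\epsilon>0$, there is a finite-dimensional problem that satisfies A1 and A2 with $L=11$, $d_0=1$ and $\Delta_0=3/4$, and has the stated property.*

*(a) For a prescribed positive, non-increasing and summable sequence $\{\nu_k\}$,*

$$N_\epsilon\ge C_\beta\,\beta^{-k_\nu(5\epsilon/\beta)/2},\qquad C_\beta=\tfrac14\sqrt\beta\,(1-\beta).$$

*(b) For the Zhang–Hager rule with $\eta\in(0,1)$,*

$$N_\epsilon\ge C_\beta\Big(\frac{\beta(1-\eta)}{10\epsilon}\Big)^p,\qquad p=\frac{\log\beta}{2\log\eta}.$$

*Proof* Put $\phi=5\epsilon$ and assume that $\phi\le\beta/8$. In case (b), define $\nu_k=\frac34(1-\phi)\eta^k/Q_k$ for $k\ge1$. By (3), this is $R_k-f_k$ when $f_0=\frac34$ and $f_1=\dots=f_k=\frac34\phi$.

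In both cases, let $K$ be the first index $k\ge1$ with $\nu_k<\phi/\beta$. Then $K\to\infty$ as $\epsilon\to0$. Put $a=\sqrt{\phi\beta^K}$, and let $\theta$ be the integer power of $\beta$ with

$$\frac{2\sqrt\beta}{1-\beta}\,\beta^{-K/2}<\theta\le\frac2{\sqrt\beta\,(1-\beta)}\,\beta^{-K/2}. \tag{16}$$

For small $\epsilon$ we have $K\ge2$ and $1\le\theta\le\beta^{-K}$.

Take orthonormal vectors $e_0,\dots,e_K,w$. Put $\phi_0=1$, $\phi_k=\phi$ for $k\ge1$, and

$$X_k=\sqrt{\phi_k\beta^{-k}}\,e_k,\qquad G_k=\beta^k(X_k-X_{k+1})\ \ (k<K),\qquad G_K=a(e_K-w).$$

Start at $x_0=X_0$ and let

$$f(x)=\sum_{k=0}^K\phi_k\Psi\Big(\frac{\langle G_k,x\rangle}{\phi_k}\Big)+\frac{\langle w,x\rangle_+^2}{\theta}+\frac12\operatorname{dist}\big(\langle w,x\rangle,[0,\theta a]\big)^2 .$$

We have $2\|G_k\|^2/\phi_k\le4$, and vectors $G_k$ whose indices have equal parity are orthogonal. So Lemma 2 applies with $L=4+4+2+1$. Furthermore, $\langle G_k,X_k\rangle=\phi_k$, and $\langle G_i,X_k\rangle\le0$ for $i\ne k$. Hence $f(X_k)=\frac34\phi_k$ and $\nabla f(X_k)=G_k$.

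For $k<K$, the trial step $\beta^{-k}$ leads from $X_k$ to $X_{k+1}$. It is accepted for $k=0$, because $\frac34\phi+\frac12(1+\phi/\beta)\le\frac34$. It is accepted for $1\le k<K$, because

$$\rho\beta^{-k}\|G_k\|^2=\rho\phi(1+1/\beta)\le\phi/\beta\le\nu_k .$$

Thus $x_K=X_K$ and $\alpha_K=\beta^{-K}$.

The iterates now zigzag with decreasing function values, so that $R_k<2\phi/\beta$ in both cases. Suppose that $\langle w,x_k\rangle=0$ and $g_k=a(e_K-w)$, or that $\langle w,x_k\rangle=\theta a$ and $g_k=a(e_K+w)$. By (16), a trial step of at least $\theta/\beta$ gives

$$f\ge\tfrac12(1/\beta-1)^2\theta^2a^2>2\phi/\beta ,$$

and is rejected. The step $\theta$ switches between the two states. It lowers $f$ by $\theta a^2=\theta\|g_k\|^2/2$ and is accepted.

Each pair of steps lowers $\langle G_K,x\rangle$ by $2\theta a^2$. The description remains valid while $\langle G_K,x\rangle\ge\phi/2$. Indeed, the last ramp is then linear, and $\langle e_K,x\rangle>0$ keeps the other ramps inactive. During this time $f\ge\phi/4>\epsilon$. Therefore

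$$N_\epsilon\ge K+2\Big\lfloor\frac{\phi}{4\theta a^2}\Big\rfloor\ge\frac{\beta^{-K}}{2\theta}\ge C_\beta\,\beta^{-K/2}.$$

This proves (a). In case (b) we have $\phi/\beta>\nu_K\ge(1-\eta)\eta^K/2$ and $\beta^{-K/2}=(\eta^{-K})^p$, which gives the claim. □

**Remark 5** The bound in [8, Theorem 2] is $\lceil C/\epsilon\rceil$, where $C$ depends only on $L$, $d_0$, $\Delta_0$, $\sum_k\nu_k$ and the parameters of the algorithm. For $\nu_k=(k+1)^{-2}$, Theorem 4(a) keeps all of these fixed and gives $N_\epsilon\ge\exp(\Omega(\epsilon^{-1/2}))$. By (b), the specialization of that bound to the Zhang–Hager rule also fails whenever $\beta<\eta^2$. The line search parameters $\beta=\rho=0.5$ and $\eta=0.85$ used in [8, Sect. 5] give $p>2.1$.

## 6 A safeguard that restores the monotone order

The examples work because (1) does not control the sum of the terms $t_k^2\|g_k\|^2$ in (4). Existing safeguards for spectral steps bound the length of each step [6] or damp the step size [15,21]. One can instead monitor the sum itself, which is the quantity that appears in the classical analysis of the subgradient method [14, Sect. 3.2].

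**Algorithm 2.** Choose $B\ge0$ and run Algorithm 1 with Step 2 replaced as follows.

**Step 2** Let $t_k$ be the first of $\alpha_k,\beta\alpha_k,\dots$ that satisfies both (1) and

$$\sum_{i=0}^k\Big[t_i^2\|g_i\|^2-2t_i(f_i-\hat f_{k+1})\Big]\le B, \tag{17}$$

where $\hat f_{k+1}=\min\{f_0,\dots,f_k,f(x_k-t_kg_k)\}$.

Test (17) needs two running sums and the best function value. It uses no further evaluation per trial point and no knowledge of $L$ or $f(x^*)$.

**Theorem 5** *Suppose that A1 and A2 hold. Let Algorithm 2 use (S) or (E), with arbitrary reference values $R_k\ge f_k$. Then $t_k\ge\bar t:=\min\{t_{min},\beta/L\}$ for all $k$, and after $K\ge1$ iterations*

$$\min_{i\le K}f(x_i)-f(x^*)\le\frac{d_0^2+B}{2\sum_{i<K}t_i}\le\frac{d_0^2+B}{2\bar tK}.$$

*Moreover, a run of Algorithm 1 with $\sum_k\|x_{k+1}-x_k\|^2\le B$ is also a run of Algorithm 2.*

*Proof* If $t_k\le1/L$, then $f_k-\hat f_{k+1}\ge t_k\|g_k\|^2/2$, so the term with $i=k$ in (17) is non-positive. The other terms do not increase when the best value decreases. Hence (17) is inherited from the previous iteration whenever $t_k\le1/L$. The bound $t_k\ge\bar t$ follows as in Lemma 1.

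Summing (4) and using (17) for $k=K-1$, we obtain

$$0\le d_K^2\le d_0^2+B-2\big(\hat f_K-f(x^*)\big)\sum_{i<K}t_i ,$$

which is the stated rate. The last claim holds because $f_i\ge\hat f_{k+1}$ in (17). □

## 7 Conclusion

On smooth convex functions, non-monotone line searches need not share the complexity of monotone ones. For uncapped spectral steps and $\rho\le1/2$, the dimension-free worst case is polynomial for the monotone rule, quasi-polynomial for the Zhang–Hager rule, exponential over summable tolerances, and infinite for the max rule with $M\ge3$. Under the max rule, a cap $\lambda_{max}$ still allows $\Omega(\lambda_{max})$ iterations in logarithmic dimension. Test (17) restores $\mathcal O(\epsilon^{-1})$ for every choice of reference value.

These are worst-case statements in exact arithmetic, and they do not describe typical performance. Our lower bounds leave open the memories $M=1$ and $M=2$, Armijo constants above $1/2$, and the second Barzilai–Borwein formula. It is also open whether the failure in Theorem 2(a) can occur in a fixed finite dimension.
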